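# A Short Proof of Corrected Bounds for Generalized Secure Distributed Source Coding with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Charlie separately compress two correlated memoryless finite-alphabet sources for Bob. An eavesdropper, Eve, reads one of the two messages, and both Bob and Eve have side information. Salimi, Salmasizadeh and Aref (arXiv:1004.0798) stated inner and outer bounds on the compression-equivocation region of this model. We show that their inner bound is false as printed. We prove a corrected bound, which has two additional inequalities, uses one pair of auxiliary variables throughout, and contains every point that their coding scheme yields for that pair. The proof is self-contained and consists of one entropy estimate and one union bound. We also give a short proof of their outer bound in a strengthened form, apart from two inequalities that hold only for the actual equivocations of a code.

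## 1 Introduction

Correlated sources can be compressed separately with no loss in total rate [2]. If a channel is tapped, it also matters which bits are sent. A sender should spend rate on what the eavesdropper already knows, and leave the rest to the other sender and to the receiver's side information. When either channel may be tapped, the two senders compete for this protection.

Salimi, Salmasizadeh and Aref [1] studied this competition. Their main result is a pair of inner and outer bounds. This paper gives short proofs of these bounds, after making corrections that we show to be necessary. All references to [1] are to the arXiv text of April 2010.

### 1.1 Related Works

Prabhakaran and Ramchandran [3] showed for one sender that describing an auxiliary variable before binning can leak less than binning alone. Luh and Kundur [4] treated two senders when Eve has no side information. Gündüz, Erkip and Poor [5] gave Eve side information but protected only Alice's source. The proof in [1] extends their scheme. It uses two random codebooks, joint typicality and successive decoding at four corner points, and it sketches a time-sharing step.

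The closest later results are those of Villard and Piantanida [6], for one tapped channel, and of Naghibi, Salimi and Skoglund [7], for the CEO problem with either channel tapped. Both use superposition codebooks and joint typicality. Both inner bounds contain inequalities linking one sender's equivocation to the other sender's rate. Inequalities of this kind are what the inner bound of [1] lacks.

There are general alternatives to typicality. One is the output statistics method [8], which compares two protocols in total variation and then removes an auxiliary bin index. Another is the strong functional representation lemma of Li and El Gamal [9], which has a precursor in [10]. Li and Anantharam [11] combined its construction with a matching lemma to treat distributed lossy coding.

### 1.2 Our Contribution

Theorem 1 of [1] cannot be proved as printed, since Example 1 below refutes it. Our Theorem 1 is the corrected statement. Its proof rests on two observations.

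1. The eight inequalities of the corrected region are instances of a single Slepian–Wolf condition, with one instance for each way in which a wrong pair of sequences can agree with the true pair.
2. Bob need not search an auxiliary codebook. Each source sequence can carry a label that has exactly the law of the auxiliary sequence. Reliability then reduces to counting, and secrecy to one entropy estimate.

No covering, packing, Markov or matching lemma is needed. The proof has no corner points, time sharing or elimination of rates, and it quotes no coding theorem.

Several ingredients are borrowed. The two-layer message comes from [3], [5] and [1], and the binning argument is Cover's [12]. The labels are those of [9, Remark 1], drawn independently for the two senders as in [11]. Lemma 1 is a finite-alphabet form of the lemma of [9], which we prove in a few lines using a fractional moment. The outer bound uses the telescoping argument of Csiszár and Körner [13].

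Section 2 gives the model. Section 3 states the bounds and compares them with those of [1]. Section 4 treats special cases and Section 5 concludes. The two theorems are proved in the appendix.

## 2 Generalized Model

Alice, Bob, Charlie and Eve observe sequences $\mathbf A,\mathbf B,\mathbf C,\mathbf E$ of length $N$, respectively. The sequences are i.i.d. with law $p(a,b,c,e)$ on finite alphabets. Logarithms are to base 2.

***Definition 1***: An $(M_A,M_C,N)$ code consists of two encoders and a decoder. Alice computes $F_A\in\{1,\dots,M_A\}$ from $\mathbf A$, and Charlie computes $F_C\in\{1,\dots,M_C\}$ from $\mathbf C$. Each may use independent private randomness. Bob estimates $(\mathbf A,\mathbf C)$ from $(F_A,F_C,\mathbf B)$, and $P_e$ is the probability that his estimate is wrong.

***Definition 2***: A quadruple $(R_A,R_C,\Delta_A,\Delta_C)$ is achievable if, for every $\varepsilon>0$, some code has $P_e<\varepsilon$ and

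$$\log M_A\le N(R_A+\varepsilon),\qquad H(\mathbf A|F_A,\mathbf E)\ge N(\Delta_A-\varepsilon),$$
$$\log M_C\le N(R_C+\varepsilon),\qquad H(\mathbf C|F_C,\mathbf E)\ge N(\Delta_C-\varepsilon).$$

These are the definitions of [1]. An *auxiliary pair* is a pair $(U,V)$ of finite random variables with joint law $p(a,b,c,e)\,p(u|a)\,p(v|c)$.

## 3 Generalized Secure Compression of Sources

***Theorem 1 (inner bound)***: A quadruple is achievable if, for one auxiliary pair $(U,V)$,

$$R_A\ge H(A|B,C) \tag{1}$$
$$R_C\ge H(C|A,B) \tag{2}$$
$$R_A+R_C\ge H(A,C|B) \tag{3}$$
$$\Delta_A\le H(A|U,E)-H(A|U,B,C) \tag{4}$$
$$\Delta_C\le H(C|V,E)-H(C|V,A,B) \tag{5}$$
$$\Delta_A+\Delta_C\le H(A|U,E)+H(C|V,E)-H(A,C|U,V,B) \tag{6}$$
$$\Delta_A-R_C\le H(A|U,E)-H(A,C|U,B) \tag{7}$$
$$\Delta_C-R_A\le H(C|V,E)-H(A,C|V,B). \tag{8}$$

To see the common form of these conditions, let $\emptyset$ denote a constant and put

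$$\alpha_\emptyset=R_A,\qquad \alpha_U=H(A|U,E)-\Delta_A,\qquad \alpha_A=0,$$
$$\gamma_\emptyset=R_C,\qquad \gamma_V=H(C|V,E)-\Delta_C,\qquad \gamma_C=0.$$

Then (1)–(8) say exactly that

$$\alpha_S+\gamma_T\ge H(A,C|S,T,B)\quad\text{for all } S\in\{\emptyset,U,A\},\ T\in\{\emptyset,V,C\}, \tag{9}$$

the case $(S,T)=(A,C)$ being trivial. Here $\alpha_S$ is the rate that Alice can afford for separating sequences that agree on $S$.

***Theorem 2 (outer bound)***: Every achievable quadruple satisfies (1)–(3) and

$$\Delta_A\le \max\{H(A|U,E)-H(A|U,B,C)\} \tag{10}$$
$$\Delta_C\le \max\{H(C|V,E)-H(C|V,A,B)\} \tag{11}$$
$$\Delta_A-R_C\le \max\{H(A|U,E)-H(A,C|U,B)\} \tag{12}$$
$$\Delta_C-R_A\le \max\{H(C|V,E)-H(A,C|V,B)\} \tag{13}$$
$$\Delta_A+\Delta_C\le I(A;C|W)+I(A,C;B|W)\quad\text{for } W=\emptyset \text{ and for } W=E, \tag{14}$$

where each maximum is taken separately over auxiliary pairs. Moreover, every code satisfies

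$$\log M_A+H(\mathbf A|F_A,\mathbf E)\ge NH(A|E),\qquad \log M_C+H(\mathbf C|F_C,\mathbf E)\ge NH(C|E). \tag{15}$$

The maxima exist by Carathéodory's theorem, since each expression is an average of a continuous function of $p(a|u)$ or $p(c|v)$.

The rest of this section compares the theorems with [1] and is not used in their proofs. We write (S$k$) for equation ($k$) of [1].

The inner bound of [1] claims achievability under (S1)–(S8). Condition (S3) is (3). Conditions (S4)–(S6) are (4)–(6), written with mutual informations and with a maximum on each right side. The others are

$$R_A\ge H(A|V,B)-I(A;C|U,V,B),\qquad R_C\ge H(C|U,B)-I(A;C|U,V,B), \tag{S1, S2}$$
$$R_A+\Delta_A\ge H(A|E),\qquad R_C+\Delta_C\ge H(C|E). \tag{S7, S8}$$

***Example 1 (the printed inner bound is false)***: Let $X,Y$ be independent fair bits. Let $A=(X,Y)$, $C=X$ and $E=U=Y$, with $B$ and $V$ constant. At this pair the right sides of (S1)–(S8) are $1,0,2,1,1,1,1,1$. So the quadruple $(1,1,0,1)$ satisfies all eight conditions, with or without the maxima.

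For every $V$, however, the expression in (13) equals $H(X|V)-H(X,Y|V)=-1$, while $\Delta_C-R_A=0$. The quadruple is therefore not achievable. In words, Charlie may reveal nothing about $X$, and Alice cannot convey two bits at rate one.

***Example 2 (one pair must serve all inequalities)***: Let $A=C$ be a fair bit, let $B$ be constant, and let $E$ be $A$ erased with probability $1/2$. The quadruple $(1,\frac12,\frac12,0)$ satisfies (7) with $U=A$. It satisfies the other seven inequalities with $U$ constant and $V=C$.

Let $\mathbf E'$ show exactly the symbols that $\mathbf E$ erases. The chain rule given the erasure pattern, followed by symmetry, yields

$$H(\mathbf A|F_A)\ge H(\mathbf E|F_A,\mathbf E')+H(\mathbf E'|F_A,\mathbf E)=2H(\mathbf A|F_A,\mathbf E).$$

By Fano's inequality, achievability requires $R_C\ge 2\Delta_A$, which fails here. Thus the right sides in Theorem 1 cannot be maximized separately.

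The next corollary shows what remains of the printed inner bound. In particular, nothing constructed in [1] is lost.

***Corollary 3.1***: Fix an auxiliary pair, and evaluate all inequalities at that pair.

(a) Conditions (S1)–(S6), together with (7) and (8), imply achievability.

(b) If $I(U;E)\le I(U;V,B)$ and $I(V;E)\le I(V;U,B)$, then (S1)–(S8) alone imply achievability.

(c) The four corner points in the appendix of [1], and hence their convex combinations, satisfy (1)–(8).

*Proof.* (a) The right side of (S1) equals $H(A|B,C)+I(U;C|V,B)$, so (S1) implies (1). Likewise (S2) implies (2).

(b) The second hypothesis is equivalent to $I(C;V|E)\ge I(C;V|U,B)$. Subtracting (S8) from (6) therefore gives

$$\Delta_A-R_C\le H(A|U,E)-I(C;V|E)-H(A,C|U,V,B)\le H(A|U,E)-H(A,C|U,B).$$

This is (7), and (8) is symmetric.

(c) Each corner point comes from an ordering with $\{W_1,W_2\}=\{U,V\}$ and $\{W_3,W_4\}=\{A,C\}$, in which $W_j$ is sent at rate $r(W_j)=I(A,C;W_j|W^{j-1},B)$. The point has $\alpha_U=r(A)$ and $\alpha_\emptyset=r(U)+r(A)$, and similarly for $\gamma$. Let $K$ consist of $S$, $T$ and their predecessors in the lists $(\emptyset,U,A)$ and $(\emptyset,V,C)$. Then

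$$H(A,C|S,T,B)=\sum_{W_j\notin K}I(A,C;W_j|K,W^{j-1},B)\le\sum_{W_j\notin K}r(W_j)=\alpha_S+\gamma_T.$$

The inequality holds because, given $(A,C)$, each $W_j$ is independent of $B$ and the other three. ∎

We turn to the outer bound of [1], which consists of (S9)–(S18). Conditions (S9)–(S11) require (S1)–(S3) for some $U,V$ with $U-A-(B,C,E)$ and $V-C-(A,B,E)$. With maxima over such variables, the next conditions are

$$\Delta_A\le\max\{I(A;B,V|U)-I(A;E|U)\}, \tag{S12}$$
$$\Delta_A\le R_C+I(A;B)-H(C|A,B), \tag{S14}$$

and their mirror images (S13) and (S15). Condition (S16) is (14) with $W=\emptyset$. Finally, (S17) and (S18) repeat (S7) and (S8).

***Corollary 3.2***: Every achievable quadruple satisfies (S9)–(S16). The actual rates and equivocation rates of every code satisfy (S17) and (S18).

*Proof.* For constant $U,V$, conditions (S9)–(S11) are (1)–(3). Restricting the maximum in (S12) to $V=C$ gives the right side of (10). Condition (S14) follows from (12), because

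$$H(A|U,E)-H(A,C|U,B)\le I(A;B|U)-H(C|A,B)\le I(A;B)-H(C|A,B).$$

The rest follows from symmetry, (14) and (15). ∎

***Example 3 (how the printed outer bound must be read)***: Let $A=C$ be a fair bit and let $E$ be constant. Let $B$ be $A$ observed through a binary symmetric channel with $h=H(A|B)\in(0,1)$. By Theorem 1 with constant $U,V$, the quadruple $(h,0,1-h,1)$ is achievable.

Hence so is $(h,0,0,0)$, which violates (S17) and (S18). These two inequalities therefore do not hold for all achievable quadruples. The same defect in [5] was noted in [6, Remark 7].

The maxima in (S12) and (S13) are also needed. Suppose that one pair satisfied (S10), (S12) and (S13) at $(h,0,1-h,1)$ without them. Then (S13) forces $H(A|U,V,B)=0$, and (S10) gives $H(A|U,B)=0$. Since $U-A-B$ and every $p(b|a)$ is positive, $H(A|U)=0$. Now (S12) gives $1-h\le0$, a contradiction.

## 4 Special Cases

***Case 1. Eve's side information is known to Bob***: This includes the case in which Eve has none.

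***Corollary 4.1***: If $E$ is a function of $B$, a quadruple is achievable if and only if (1)–(3) hold and

$$\Delta_A\le\min\{I(A;B,C|E),\ R_C+I(A;B|E)-H(C|A,B)\},$$
$$\Delta_C\le\min\{I(C;A,B|E),\ R_A+I(C;B|E)-H(A|B,C)\},$$
$$\Delta_A+\Delta_C\le I(A;C|E)+I(A,C;B|E).$$

*Proof.* These are (4)–(8) for constant $U,V$. For the converse, use Theorem 2 with $W=E$. For $Y=B$ or $Y=(B,C)$ we have

$$H(A|U,E)-H(A|U,Y)=I(A;Y|U,E)\le I(A;Y|E).$$

So a constant $U$ attains the maxima in (10) and (12). The same holds for $V$ in (11) and (13). ∎

Corollaries 4.1 and 4.4 of [1] describe the part of this region in which $\Delta_A,\Delta_C\ge0$ and (S7) and (S8) hold.

***Case 2. Charlie needs no secrecy and has ample rate***: Here we recover the one-sender result of [3], in the form given in [6, Corollary 1].

***Corollary 4.2***: If $\Delta_C=0$ and $R_C\ge H(C|B)$, a quadruple is achievable if and only if (1) and (10) hold.

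*Proof.* Necessity is part of Theorem 2. For sufficiency, take $V=C$ and a maximizing $U$. Then (5) is trivial, (6) is (4), and (8) is (1). The assumption on $R_C$, with (1) and (4), gives (2), (3) and (7). ∎

## 5 Conclusion

The inner bound of [1] becomes valid when it is evaluated at one auxiliary pair and two inequalities are added, each linking one sender's equivocation to the other's rate. It is then a Slepian–Wolf condition for labelled sequences, and one binning argument proves it at every point. After maximization over the auxiliary variable, the two added inequalities are also necessary. We have not determined the exact region for general sources.

## Appendix: Proofs

### Proof of Theorem 1

We also write $p$ for the $N$-fold product of $p(a,b,c,e,u,v)$ and for its marginals and conditionals. A conditional probability given a null event is taken to be zero.

Taking $T=C$ in (9) shows that $\alpha_\emptyset,\alpha_U\ge0$. If $\alpha_U>\alpha_\emptyset$, raise $\Delta_A$ until the two are equal. This strengthens the secrecy requirement, and it preserves (9) because $H(A,C|U,T,B)\le H(A,C|T,B)$. Then do the same for Charlie. We may therefore assume

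$$0\le\alpha_U\le\alpha_\emptyset,\qquad 0\le\gamma_V\le\gamma_\emptyset.$$

**Labels.** Let $Z=(Z_{\mathbf u})_{\mathbf u\in\mathcal U^N}$ be independent exponential variables of mean one, independent of the sources. Give each sequence $\mathbf a$ the label

$$G_A(\mathbf a)=\arg\min_{\mathbf u:\,p(\mathbf u|\mathbf a)>0}\ \frac{Z_{\mathbf u}}{p(\mathbf u|\mathbf a)}.$$

Define $G_C(\mathbf c)\in\mathcal V^N$ in the same way from an independent family $Z'$. Put $\mathbf U=G_A(\mathbf A)$ and $\mathbf V=G_C(\mathbf C)$.

The ratios above are independent exponential variables whose rates $p(\mathbf u|\mathbf a)$ sum to one. So their minimum is exponential of mean one, and it is attained at $\mathbf u$ with probability $p(\mathbf u|\mathbf a)$. Consequently $(\mathbf A,\mathbf B,\mathbf C,\mathbf E,\mathbf U,\mathbf V)$ has exactly the law $p$.

Eve will know the labelling. The following lemma shows that this costs little.

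***Lemma 1***: $H(\mathbf A|\mathbf U,\mathbf E,Z)\ge NH(A|U,E)-H(U|A)-\log N$.

*Proof.* Since $Z_{\mathbf U}/p(\mathbf U|\mathbf A)$ is exponential of mean one, Jensen's inequality gives $\mathbb E\log Z_{\mathbf U}\le-NH(U|A)$. Consider the weights $w(\mathbf u)=p(\mathbf u|\mathbf E)\,Z_{\mathbf u}^{1/N-1}$. Their sum has mean $\Gamma(1/N)=N\,\Gamma(1+1/N)\le N$. Apply Gibbs' inequality to the normalized weights, given $(\mathbf E,Z)$, and then use Jensen's inequality again:

$$\begin{aligned}
H(\mathbf U|\mathbf E,Z)&\le-\mathbb E\log w(\mathbf U)+\mathbb E\log\sum_{\mathbf u}w(\mathbf u)\\
&\le NH(U|E)-(N-1)H(U|A)+\log N.
\end{aligned}$$

As $\mathbf U$ is a function of $(\mathbf A,Z)$, we have $H(\mathbf A|\mathbf U,\mathbf E,Z)=NH(A|E)-H(\mathbf U|\mathbf E,Z)$. The claim follows from $H(A|E)+H(U|A)-H(U|E)=H(A|U,E)$. ∎

**Encoding.** Fix $\delta>0$. Attach a string of $\lceil N(\alpha_\emptyset-\alpha_U)\rceil$ bits to every $\mathbf u$, and a string of $\lceil N(\alpha_U+2\delta)\rceil$ bits to every $\mathbf a$. All bits are fair and independent of each other and of everything else. Alice sends the strings of $\mathbf U$ and $\mathbf A$, so

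$$\log M_A\le N(R_A+2\delta)+2.$$

Charlie does the same with $\gamma$ in place of $\alpha$.

**Decoding.** For a pair $(\mathbf a,\mathbf c)$, let $\mathbf s$ be empty, $G_A(\mathbf a)$ or $\mathbf a$ according as $S$ is $\emptyset$, $U$ or $A$. Define $\mathbf t$ likewise. Call the pair a *candidate* if, for all nine $(S,T)$,

$$p(\mathbf a,\mathbf c|\mathbf s,\mathbf t,\mathbf B)\ge2^{-N(H(A,C|S,T,B)+\delta)}. \tag{16}$$

Bob outputs a candidate that produces the received messages, if there is one. By the law of large numbers, the true pair is a candidate with probability tending to one.

Now fix the sources and the labels, and give every wrong pair $(\mathbf a,\mathbf c)$ a class $(S,T)\ne(A,C)$ as follows:

- $S=A$ if $\mathbf a=\mathbf A$;
- $S=U$ if $\mathbf a\ne\mathbf A$ and $G_A(\mathbf a)=\mathbf U$;
- $S=\emptyset$ if $G_A(\mathbf a)\ne\mathbf U$.

Define $T$ likewise. All pairs of class $(S,T)$ share the same $(\mathbf s,\mathbf t)$, so by (16) at most $2^{N(H(A,C|S,T,B)+\delta)}$ of them are candidates. Each produces the transmitted messages with probability at most $2^{-N(\alpha_S+\gamma_T+2\delta)}$. By (9), the probability that some wrong candidate does so is at most $8\cdot2^{-N\delta}$. Hence $P_e$, averaged over labels and strings, tends to zero.

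**Equivocation.** Call a value $z$ of $Z$ *good* if

$$H(\mathbf A|\mathbf U,\mathbf E,Z=z)\ge N(H(A|U,E)-\delta), \tag{17}$$

and let $\pi$ be the probability that $Z$ is good. The left side of (17) never exceeds $N\log|\mathcal A|$. For large $N$, Lemma 1 therefore gives

$$H(A|U,E)-\frac\delta2\le\frac1N H(\mathbf A|\mathbf U,\mathbf E,Z)\le H(A|U,E)-\delta+\pi(\log|\mathcal A|+\delta).$$

So $\pi$ stays bounded away from zero as $N$ grows. The same holds for Charlie and, by independence, for the event that $Z$ and $Z'$ are both good. Conditioned on this event, the average of $P_e$ still tends to zero.

For large $N$, we can thus fix good values of $Z$ and $Z'$, and strings, with $P_e<\delta$. In this code Alice's first string is a function of $\mathbf U$, and her second has at most $N(\alpha_U+2\delta)+1$ bits. By (17),

$$H(\mathbf A|F_A,\mathbf E)\ge N(H(A|U,E)-\delta)-N(\alpha_U+2\delta)-1=N(\Delta_A-3\delta)-1.$$

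The same argument applies to Charlie. Taking $\delta=\varepsilon/4$ and $N$ large meets Definition 2. ∎

### Proof of Theorem 2

Removing a message from the conditioning raises an entropy by at most the logarithm of the size of its range. This gives (15).

Take a code as in Definition 2 with $\varepsilon\le1/2$. Fano's inequality gives $H(\mathbf A,\mathbf C|F_A,F_C,\mathbf B)\le N\eta$, where $\eta=h_2(\varepsilon)+\varepsilon\log(|\mathcal A||\mathcal C|)$ and $h_2$ is the binary entropy. Each conclusion below is obtained by letting $\varepsilon\to0$.

**Rates.** Given $\mathbf C$, the message $F_C$ is independent of $(\mathbf A,\mathbf B,F_A)$. Also $\log M_C\le N(R_C+\varepsilon)$. Hence

$$H(\mathbf A|F_A,\mathbf B,\mathbf C)\le N\eta, \tag{18}$$
$$H(\mathbf A|F_A,\mathbf B)+NH(C|A,B)=H(\mathbf A,\mathbf C|F_A,\mathbf B)\le N(R_C+\varepsilon+\eta). \tag{19}$$

Removing $F_A$ from the conditioning gives (1) and (3).

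**Individual equivocations.** Let $Y$ be $B$ or $(B,C)$. We replace Eve's symbols by those of $\mathbf Y$ one at a time. Put $U_i=(F_A,Y_1^{i-1},E_{i+1}^N)$. Since $(U_i,Y_i)$ and $(U_{i+1},E_{i+1})$ list the same variables,

$$\begin{aligned}
H(\mathbf A|F_A,\mathbf E)-H(\mathbf A|F_A,\mathbf Y)
&=\sum_{i=1}^N\big[H(\mathbf A|U_i,E_i)-H(\mathbf A|U_i,Y_i)\big]\\
&=\sum_{i=1}^N\big[H(A_i|U_i,E_i)-H(A_i|U_i,Y_i)\big]\\
&\le N\max\{H(A|U,E)-H(A|U,Y)\}.
\end{aligned}$$

The last two steps hold because $(B_i,C_i,E_i)$ is independent of $(\mathbf A,U_i)$ given $A_i$. This makes the term $H(\mathbf A|A_i,U_i)$ cancel, and it makes $U_i$ an admissible auxiliary variable.

The choice $Y=(B,C)$ and (18) give (10). The choice $Y=B$ and (19) give (12), since $H(A|U,B)+H(C|A,B)=H(A,C|U,B)$. Exchanging the senders gives (2), (11) and (13).

**Sum of equivocations.** Let $W$ be $\emptyset$ or $E$. Since the encoders randomize independently,

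$$\begin{aligned}
N(H(A,C|B,W)-\eta)&\le I(\mathbf A,\mathbf C;F_A,F_C|\mathbf B,\mathbf W)\\
&=H(F_A,F_C|\mathbf B,\mathbf W)-H(F_A|\mathbf A)-H(F_C|\mathbf C)\\
&\le I(\mathbf A;F_A|\mathbf W)+I(\mathbf C;F_C|\mathbf W)\\
&\le N\big(H(A|W)+H(C|W)-\Delta_A-\Delta_C+2\varepsilon\big).
\end{aligned}$$

Rearranging gives (14). ∎
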